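# Eigenvalues Control the Truncation Error of the Matrix Exponential up to Its Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the matrix exponential choose their parameters from norms of the matrix or of its powers, because eigenvalues are considered an unsafe guide for nonnormal matrices. We prove that eigenvalues suffice when the truncation error is measured against the conditioning of the problem. Let $A$ be any $n\times n$ matrix, and let $f$ be analytic and approximate $e^z$ with relative error $\varepsilon$ within distance $10n$ of the eigenvalues of $A$. Then, in every subordinate norm, $\|f(A)-e^A\|$ is at most $400n^3\varepsilon$ times the absolute condition number of $e^A$. The distance must grow linearly with $n$ if the constant is to be polynomial. For a fixed Padé degree $m$ and a tolerance $u\le1/(\rho(A)+10n)$, it follows that $\log_2(\rho(A)+10n)+\frac3{2m}\log_2n+O(1)$ squarings give a relative truncation error of at most $u$ times the relative condition number, however large $\|A\|$ is. No choice of this kind can control the backward error. For block triangular matrices we bound the error in the off-diagonal block by the condition number of the linear operator that produces it, and we show that diagonal blocks with sufficiently separated spectra can be scaled independently. All results concern exact arithmetic.

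## 1. Introduction

The scaling and squaring method approximates the exponential of $A\in\mathbb C^{n\times n}$ by
$$X_s=r_m(2^{-s}A)^{2^s},\tag{1.1}$$
where $r_m$ is the $[m/m]$ Padé approximant to $e^z$. The central design question is how small the scaling parameter $s$ may be. The classical choice makes $\|2^{-s}A\|$ of order one [11], and for nonnormal matrices this can require far more squarings than accuracy demands. Work on this *overscaling* phenomenon [8, 13] has replaced $\|A\|$ by smaller quantities. Al-Mohy and Higham [3] use
$$\alpha_p(A)=\max\bigl(\|A^{2p}\|^{1/(2p)},\|A^{2p+2}\|^{1/(2p+2)}\bigr).$$
For a $2\times2$ block triangular matrix, Al-Mohy [2] shows that the off-diagonal block can be ignored altogether, so that only the norms of the diagonal blocks matter. He asks whether these norms can be replaced by $\alpha_p$ in his backward error bound, and whether the two blocks can be scaled independently.

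Every matrix is unitarily similar to a triangular one, whose diagonal blocks are again block triangular. The result of [2] therefore suggests a larger question: can the whole strictly upper triangular part be ignored, leaving only the eigenvalues? For the backward error it cannot. We show that for the forward error, measured against the condition number, it can. The reason is an inequality that applies to every matrix and every analytic approximation of the exponential.

Throughout, $\|\cdot\|$ denotes an arbitrary vector norm and the subordinate matrix norm. Row vectors have the dual norm, so $\|yp^T\|=\|y\|\,\|p^T\|$. We write $\Lambda(A)$ for the spectrum, $\rho(A)$ for the spectral radius, and $R_A(z)=(zI-A)^{-1}$. A function is analytic on a compact set if it is analytic on a neighborhood of that set, which need not be connected. An unlabeled integral $\oint$ is taken counterclockwise over a circle enclosing all singularities of the integrand.

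**Definition 1.1.** Let
$$L(A,\Delta)=\frac1{2\pi i}\oint e^zR_A(z)\Delta R_A(z)\,dz=\int_0^1e^{(1-t)A}\Delta e^{tA}\,dt$$
be the Fréchet derivative of the exponential. The absolute condition numbers of $e^Ab$ and of $e^A$ with respect to $A$, and the relative condition number of $e^A$ [12, Ch. 3], are
$$K(A,b)=\max_{\|\Delta\|\le1}\|L(A,\Delta)b\|,\qquad K(A)=\max_{\|b\|\le1}K(A,b),\qquad \operatorname{cond}(A)=\frac{K(A)\|A\|}{\|e^A\|}.$$

Our main result is the following.

**Theorem 1.2.** *Let $A\in\mathbb C^{n\times n}$, and let $f$ be analytic on*
$$\Omega=\{z\in\mathbb C:\operatorname{dist}(z,\Lambda(A))\le10n\}.$$
*Put $\varepsilon=\max_{z\in\Omega}|e^{-z}f(z)-1|$. Then, for every $b\in\mathbb C^n$,*
$$\|f(A)b-e^Ab\|\le400n^3\varepsilon K(A,b),\qquad\text{and hence}\qquad\|f(A)-e^A\|\le400n^3\varepsilon K(A).\tag{1.2}$$
*Moreover, if $\delta=\operatorname{dist}(z,\Lambda(A))>8(n-1)$, then*
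$$\|(zI-A)^{-1}e^Ab\|\le\frac{24\pi n^2}{\delta-8(n-1)}\,K(A,b).\tag{1.3}$$

The set $\Omega$ and the number $\varepsilon$ do not depend on the norm, the numerical range, the eigenvectors, or the pseudospectra of $A$. Nonnormality enters only through the first power of the condition number, which already measures the effect of uncertainty in the data.

The theorem has three consequences for scaling and squaring. First, $s$ can be chosen from $n$ and $\rho(A)$. For example, with $m=13$ and $u=2^{-53}$, nine squarings give a relative truncation error of at most $u\operatorname{cond}(A)$ for every $100\times100$ matrix with $\rho(A)\le200$. Second, for a block triangular matrix, the spectral radii of the diagonal blocks, or any upper bounds such as $\alpha_p$, can replace their norms. The price is a term in the dimension, and the guarantee is a forward error bound. Third, diagonal blocks whose spectra are more than 20 times the total dimension apart can be shifted and scaled independently. Like the backward error analyses in [2, 3, 11], these are statements about truncation errors. We make no claim about rounding errors.

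The paper is arranged as follows. Section 2 proves an inequality for scalar rational functions. In section 3 we deduce Theorem 1.2 and its analogue for the off-diagonal block of a block triangular exponential. Section 4 gives the new scaling rules and reviews existing results. Section 5 contains examples and lower bounds, and section 6 lists some open questions.

## 2. An inequality for rational functions

Let $\psi\not\equiv0$ be a rational function with $\psi(\infty)=0$ and at most $n$ poles, counted with multiplicity. Let $\varphi$ be the sum of the principal parts of $e^z\psi(z)$. By the residue theorem,
$$e^w\psi(w)=\varphi(w)+G(w),\qquad G(w)=\frac1{2\pi i}\oint\frac{e^z\psi(z)}{z-w}\,dz,\tag{2.1}$$
and $G$ is entire. We write $\operatorname{ord}_w$ for the order at $w\in\mathbb C$, positive at a zero and negative at a pole, and define
$$\kappa(\psi)=\sum_{w\in\mathbb C}|\operatorname{ord}_w\psi|\,|G(w)|.\tag{2.2}$$
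In section 3 this finite sum will be bounded in terms of the condition number. Here we show that it controls $\varphi$ away from the poles.

The functions $\varphi$ and $\psi$ have the same poles with the same multiplicities, and both vanish at infinity. Hence $v=\varphi/\psi$ is a quotient of two nonzero polynomials of degree at most $n-1$, and
$$\sum_{w\in\mathbb C}|\operatorname{ord}_wv|\le2(n-1).\tag{2.3}$$

**Lemma 2.1.** *The function $F=\varphi\,(1-v'/v)$ satisfies*
$$F(z)=-\sum_{w\in\mathbb C}\frac{(\operatorname{ord}_w\psi)\,G(w)}{z-w}.\tag{2.4}$$

*Proof.* We have $F=\varphi-\varphi'+\varphi\psi'/\psi$, so $F$ is rational and vanishes at infinity. The linear map $y\mapsto y-y'+y\psi'/\psi$ annihilates $e^z\psi$. Substituting $\varphi=e^z\psi-G$ therefore gives
$$F=G'-G-G\psi'/\psi.$$
Since $G$ is entire, the principal parts of $F$ are the terms on the right of (2.4). A rational function that vanishes at infinity is the sum of its principal parts. ∎

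Thus $v'/v$ is close to 1 wherever $\varphi$ is large compared with $F$, which means that $v$ behaves there like a multiple of $e^z$. We will show that a rational function of degree less than $n$ cannot do this over distances much greater than $n$. We need an estimate for integrals over the level curves $\Gamma_t=\{z:|\varphi(z)|=t\}$. Its proof adapts the projection argument of Spijker [17]; see also [20].

**Lemma 2.2.** *For every $w\in\mathbb C$ and $T>0$,*
$$\int_0^T\int_{\Gamma_t}\frac{|dz|}{|z-w|}\,dt\le2\pi^2nT.$$

*Proof.* Since $|\nabla|\varphi||=|\varphi'|$ almost everywhere, the coarea formula shows that the left side is the area integral of $|\varphi'(z)|/|z-w|$ over $\{|\varphi|<T\}$. In polar coordinates centered at $w$, this equals
$$\int_0^\pi\int_{S_\vartheta}|\varphi'(w+xe^{i\vartheta})|\,dx\,d\vartheta,\qquad S_\vartheta=\{x\in\mathbb R:|\varphi(w+xe^{i\vartheta})|<T\}.$$
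Fix $\vartheta$ and put $\xi_\alpha(x)=\operatorname{Re}\bigl(e^{i\alpha}\varphi(w+xe^{i\vartheta})\bigr)$. This is a real rational function of degree at most $2n$. Unless it is constant, it takes each value at most $2n$ times. On $S_\vartheta$ its values lie in $(-T,T)$, so $\int_{S_\vartheta}|\xi_\alpha'|\,dx\le4nT$. The identity $|a|=\frac12\int_0^\pi|\operatorname{Re}(e^{i\alpha}a)|\,d\alpha$ now gives
$$\int_{S_\vartheta}|\varphi'(w+xe^{i\vartheta})|\,dx=\frac12\int_0^\pi\int_{S_\vartheta}|\xi_\alpha'(x)|\,dx\,d\alpha\le2\pi nT.$$
Integrating over $\vartheta$ completes the proof. ∎

**Theorem 2.3.** *Let $Z$ be a set of at most $n$ points that contains the poles of $\psi$.*

1. *If $\delta=\operatorname{dist}(z_0,Z)>8(n-1)$, then*
$$|\varphi(z_0)|\le\frac{8\pi n\,\kappa(\psi)}{\delta-8(n-1)}.\tag{2.5}$$
2. *If $h$ is analytic on $\Omega=\{z:\operatorname{dist}(z,Z)\le10n\}$, then*
$$\left|\frac1{2\pi i}\int_{\partial\Omega}h(z)e^z\psi(z)\,dz\right|\le40\pi n^2\kappa(\psi)\max_\Omega|h|.\tag{2.6}$$

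*Proof.* For the first part, let $T=|\varphi(z_0)|$, which we may assume is positive. Take $t\in(0,T)$ such that $\Gamma_t$ contains no critical point of $\varphi$ and no zero or pole of $v$. This excludes finitely many values of $t$. The set $V=\{|\varphi|>t\}$, with the poles included, is open and bounded. Its boundary $\Gamma_t$ is a finite union of disjoint analytic Jordan curves, which we orient positively with respect to $V$.

By the maximum principle, the component of $V$ that contains $z_0$ also contains a pole of $\varphi$. Join $z_0$ to this pole by a simple polygonal arc $\sigma\subset V$. Its diameter is at least $\delta$. Let $\Phi$ map the complement of $\sigma$ in the Riemann sphere conformally onto the unit disk, with
$$\Phi(z)=c/z+O(z^{-2})\quad\text{as }z\to\infty,\qquad c>0.$$
The number $c$ is the logarithmic capacity of $\sigma$. A compact connected set has capacity at least one quarter of its diameter [15, Thm. 5.3.2], so $c\ge\delta/4$.

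Apply the residue theorem to $\Phi\,(1-v'/v)$ on the part of $\{|\varphi|<t\}$ inside a large circle. This function equals $c/z+O(z^{-2})$ at infinity, so
$$\frac1{2\pi i}\int_{\Gamma_t}\Phi\Bigl(1-\frac{v'}v\Bigr)dz=c+\sum_{w:\,|\varphi(w)|<t}(\operatorname{ord}_wv)\,\Phi(w).$$
By (2.3) and $|\Phi|<1$, the right side has modulus at least $\delta/4-2(n-1)$. On $\Gamma_t$ we have $|1-v'/v|=|F|/t$. Therefore
$$\int_{\Gamma_t}|F|\,|dz|\ge2\pi t\,\bigl(\delta/4-2(n-1)\bigr).$$
Integrate this inequality over $t\in(0,T)$, and bound the left side by Lemmas 2.1 and 2.2. We obtain
$$2\pi^2nT\kappa(\psi)\ge\pi T^2\bigl(\delta/4-2(n-1)\bigr),$$
which is (2.5).

For the second part, $\partial\Omega$ consists of arcs of at most $n$ circles of radius $10n$, so its length is at most $20\pi n^2$. On these arcs $\delta=10n$, and (2.5) gives $|\varphi|\le4\pi\kappa(\psi)$. The integral of $hG$ over $\partial\Omega$ vanishes. Hence $e^z\psi$ may be replaced by $\varphi$ in (2.6), and the bound follows. ∎

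## 3. Forward error analysis

We now connect $\kappa(\psi)$ with conditioning. Rank-one perturbations of $A$ control $G$ at the poles of $p^TR_A(z)a$ and also at its zeros, wherever those zeros lie. The factor $\omega$ in the next lemma is needed only for block triangular matrices.

**Lemma 3.1.** *Let $A\in\mathbb C^{n\times n}$ and $a,p\in\mathbb C^n$, with $\|p^T\|\le1$ and $\psi_A(z)=p^TR_A(z)a\not\equiv0$. Let $\omega\not\equiv0$ be rational and bounded at infinity, and define $G$ by (2.1) with $\psi=\omega\psi_A$. Suppose that*
$$\mathcal L(\Delta)=\frac1{2\pi i}\oint e^z\omega(z)R_A(z)\Delta R_A(z)a\,dz$$
*satisfies $\|\mathcal L(\Delta)\|\le K\|\Delta\|$ for all $\Delta$. Then*
$$\sum_{w\in\mathbb C}|\operatorname{ord}_w\psi_A|\,|G(w)|\le3nK.$$

*Proof.* For every vector $y$,
$$\mathcal L(yp^T)=\frac1{2\pi i}\oint e^z\psi(z)R_A(z)y\,dz=G(A)y.$$
Hence $\|G(A)\|\le K$, and so $|G(\lambda)|\le K$ for every $\lambda\in\Lambda(A)$.

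Now let $\zeta\notin\Lambda(A)$ be a zero of $\psi_A$. The resolvent identity $R_A(z)-R_A(\zeta)=(\zeta-z)R_A(\zeta)R_A(z)$ gives
$$p^TR_A(\zeta)R_A(z)a=\frac{\psi_A(z)}{\zeta-z},\qquad\frac{R_A(z)}{\zeta-z}=R_A(\zeta)R_A(z)-\frac{R_A(\zeta)}{z-\zeta}.$$
Integrating over a circle that also encloses $\zeta$, we find
$$\mathcal L\bigl(yp^TR_A(\zeta)\bigr)=\frac1{2\pi i}\oint e^z\psi(z)\frac{R_A(z)y}{\zeta-z}\,dz=R_A(\zeta)G(A)y-G(\zeta)R_A(\zeta)y.$$
Consequently $|G(\zeta)|\,\|R_A(\zeta)y\|\le2K\|R_A(\zeta)\|\,\|y\|$. Maximizing over unit vectors $y$ cancels the resolvent norm and leaves $|G(\zeta)|\le2K$.

Counted with multiplicity, $\psi_A$ has at most $n$ poles, all in $\Lambda(A)$, and at most $n-1$ zeros. The sum is therefore at most $nK+2(n-1)K$. ∎

*Proof of Theorem 1.2.* Let $\|p^T\|=1$ and $\psi(z)=p^TR_A(z)b$, and put $h(z)=e^{-z}f(z)-1$. The Cauchy integral formula gives
$$p^T\bigl(f(A)-e^A\bigr)b=\frac1{2\pi i}\int_{\partial\Omega}h(z)e^z\psi(z)\,dz.$$
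The function $R_A(z)(e^zI-e^A)=\int_0^1e^{(1-t)z}e^{tA}\,dt$ is entire, so
$$\varphi(z)=p^TR_A(z)e^Ab.$$
Both displayed quantities vanish if $\psi\equiv0$. Otherwise, Lemma 3.1 with $\omega=1$ and $a=b$ gives $\kappa(\psi)\le3nK(A,b)$. Apply Theorem 2.3 with $Z=\Lambda(A)$ and maximize over $p$. Part 1 yields (1.3), and part 2 yields (1.2) because $120\pi<400$. ∎

Next we consider block triangular matrices. For $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{d\times d}$, and $E\in\mathbb C^{n\times d}$, we follow [2] and write
$$f\left(\begin{bmatrix}A&E\\0&B\end{bmatrix}\right)=\begin{bmatrix}f(A)&\mathcal D_f(A,B,E)\\0&f(B)\end{bmatrix},\qquad\mathcal D_f(A,B,E)=\frac1{2\pi i}\int_\Gamma f(z)R_A(z)ER_B(z)\,dz,\tag{3.1}$$
where $\Gamma$ encloses both spectra within the domain of $f$. When $B=A$, this is the Fréchet derivative of $f$.

Theorem 1.2 applies to the full matrix in (3.1), but its condition number includes perturbations of the zero block. The next result uses only perturbations of $A$ and $B$. The derivatives of $\mathcal D_{\exp}(A,B,E)$ with respect to $A$ and $B$ in the direction $\Delta$ are
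$$\mathcal D_A'(\Delta,E)=\frac1{2\pi i}\oint e^zR_A\Delta R_AER_B\,dz,\qquad\mathcal D_B'(\Delta,E)=\frac1{2\pi i}\oint e^zR_AER_B\Delta R_B\,dz.$$
Let $K_{\mathcal D}(A,B)$ be the largest norm attained by either of them for $\|\Delta\|\le1$ and $\|E\|\le1$. This is an absolute condition number of the linear operator $\mathcal D_{\exp}(A,B,\cdot)$ as a function of $A$ and $B$.

**Theorem 3.2.** *Let $\nu=n+d$, and let $f$ be analytic on the set $\Omega$ of points within distance $10\nu$ of $\Lambda(A)\cup\Lambda(B)$. Then, for every $E$,*
$$\|\mathcal D_f(A,B,E)-\mathcal D_{\exp}(A,B,E)\|\le200\nu^4K_{\mathcal D}(A,B)\,\|E\|\max_{z\in\Omega}|e^{-z}f(z)-1|.$$

*Proof.* Put $h(z)=e^{-z}f(z)-1$. First let $E=ac^T$ with $\|a\|=\|c^T\|=1$, and take $p$ and $q$ with $\|p^T\|=\|q\|=1$. Then
$$p^T(\mathcal D_f-\mathcal D_{\exp})(A,B,E)\,q=\frac1{2\pi i}\int_{\partial\Omega}h(z)e^z\psi(z)\,dz,$$
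where $\psi=\psi_A\psi_B$, $\psi_A=p^TR_Aa$, and $\psi_B=c^TR_Bq$. We may assume that $\psi\not\equiv0$. It has at most $\nu$ poles.

Apply Lemma 3.1 with $\omega=\psi_B$. Here $\mathcal L(\Delta)=\mathcal D_A'(\Delta,E)q$, so
$$\sum_w|\operatorname{ord}_w\psi_A|\,|G(w)|\le3nK_{\mathcal D}(A,B).$$
Apply it again with $(A,a,p,\omega)$ replaced by $(B^T,c,q,\psi_A)$ and with the dual norm on $\mathbb C^d$. The function $G$ is the same, and now $\mathcal L(\Delta^T)^T=p^T\mathcal D_B'(\Delta,E)$. The corresponding sum for $\psi_B$ is therefore at most $3dK_{\mathcal D}(A,B)$. Thus $\kappa(\psi)\le3\nu K_{\mathcal D}(A,B)$, and (2.6) proves the bound for rank-one $E$ with the constant $120\pi\nu^3$.

By Auerbach's lemma, the identity on a $k$-dimensional normed space is a sum of $k$ rank-one operators of norm one. Hence any $E$ is a sum of $\min(n,d)\le\nu/2$ matrices of rank at most one and norm at most $\|E\|$. The result follows by linearity, since $60\pi<200$. ∎

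## 4. New and existing scaling rules

We recall the notation of the backward error analysis in [2, sect. 3] and [11]. Near the origin,
$$g(z)=\log\bigl(e^{-z}r_m(z)\bigr)=\sum_{k\ge0}b_{m,k}z^{2(m+k)+1},\qquad b_{m,0}\ne0.$$
Let $\widetilde g$ be the same series with coefficients $|b_{m,k}|$. For a tolerance $0<u<1$, let $\theta_m$ be the positive solution of $\widetilde g(x)/x=u$. It lies inside the disk of convergence, because the nearest singularities of $g$ are logarithmic. For $u=2^{-53}$ we have $\theta_{13}\approx5.37$.

### 4.1. New rules

The following scalar estimate is all that we need from the Padé approximant.

**Lemma 4.1.** *Let $\tau>0$, $C\ge\max(1,u\tau)$, and $2^s\ge C^{1/(2m)}\tau/\theta_m$. Then $h(z)=e^{-z}r_m(2^{-s}z)^{2^s}-1$ is analytic on $|z|\le\tau$, where it satisfies $|h(z)|\le2u|z|/C$. Likewise, $\|h(A)\|\le2u\|A\|/C$ if $\|A\|\le\tau$.*

*Proof.* Let $N=2^s$. For $0\le x\le\theta_m$, termwise comparison gives $\widetilde g(x)\le ux(x/\theta_m)^{2m}$. Hence $|Ng(z/N)|\le u|z|/C\le1$ for $|z|\le\tau$. Now use $h(z)=e^{Ng(z/N)}-1$ and $|e^w-1|\le2|w|$ for $|w|\le1$. The same estimates hold with norms in place of absolute values. ∎

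**Theorem 4.2.** *Let $A\in\mathbb C^{n\times n}$ and $\tau\ge\rho(A)+10n$, with $u\tau\le1$. If*
$$2^s\ge(800n^3)^{1/(2m)}\,\tau/\theta_m,\tag{4.1}$$
*then $X_s$ in (1.1) exists and, in every subordinate norm and for every $b$,*
$$\|X_sb-e^Ab\|\le u\min(\tau,\|A\|)\,K(A,b).$$
*In particular, $\|X_s-e^A\|/\|e^A\|\le u\operatorname{cond}(A)$.*

*Proof.* Use Lemma 4.1 with $C=800n^3$. The set $\Omega$ in Theorem 1.2 lies in the disk $|z|\le\tau$, so $\varepsilon\le u\tau/(400n^3)$. This gives the bound $u\tau K(A,b)$. If $\|A\|<\tau$, we use instead $X_sb-e^Ab=h(A)e^Ab$, together with $\|h(A)\|\le u\|A\|$ and $\|e^Ab\|=\|L(A,I)b\|\le K(A,b)$. ∎

For $m=13$, $u=2^{-53}$, $n=100$, and $\tau=1200$, the right side of (4.1) is less than $500$. This gives the nine squarings mentioned in section 1.

For the block matrix in (3.1), the evaluation schemes of [2, sect. 2] produce $X_s=f(A)$, $Y_s=f(B)$, and $D_s=\mathcal D_f(A,B,E)$, where $f(z)=r_m(2^{-s}z)^{2^s}$. They can be used unchanged with the following choice of $s$.

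**Corollary 4.3.** *Let $\nu=n+d$ and $\tau\ge\max(\rho(A),\rho(B))+10\nu$, with $u\tau\le1$. If*
$$2^s\ge(400\nu^4)^{1/(2m)}\,\tau/\theta_m,$$
*then, for every $E$, the matrix $M=\begin{bmatrix}A&E\\0&B\end{bmatrix}$ satisfies*
$$\left\|\begin{bmatrix}X_s&D_s\\0&Y_s\end{bmatrix}-e^M\right\|\le u\operatorname{cond}(M)\,\|e^M\|,$$
*and the off-diagonal block satisfies*
$$\|D_s-\mathcal D_{\exp}(A,B,E)\|\le u\tau K_{\mathcal D}(A,B)\,\|E\|.\tag{4.2}$$

*Proof.* Since $\nu\ge2$, we have $400\nu^4\ge800\nu^3$, and Theorem 4.2 applies to $M$. For (4.2), combine Theorem 3.2 with Lemma 4.1 for $C=400\nu^4$. ∎

The corollary is useful when $\eta=\max(\|A\|,\|B\|)$ exceeds $\tau$. In that case (4.2) says that the error in the operator is no larger than the worst first-order effect of perturbing $A$ or $B$ by $u\eta$. Since $\rho\le\alpha_p$, one may take $\tau=\max(\alpha_p(A),\alpha_p(B))+10\nu$ for any $p$, provided $u\tau\le1$, and so avoid computing eigenvalues.

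The function $f$ in Theorem 1.2 may be defined differently on different components of $\Omega$. This permits independent scaling.

**Corollary 4.4.** *Partition the spectrum of $A\in\mathbb C^{n\times n}$ into nonempty sets $\Lambda_1,\dots,\Lambda_k$ whose pairwise distances exceed $20n$. Choose shifts $\mu_j\in\mathbb C$, put $\tau_j=10n+\max_{\lambda\in\Lambda_j}|\lambda-\mu_j|$, and choose $s_j$ with*
$$2^{s_j}\ge(800n^3\tau_j)^{1/(2m)}\,\tau_j/\theta_m.$$
*On the points within distance $10n$ of $\Lambda_j$, define*
$$f(z)=e^{\mu_j}\,r_m\bigl(2^{-s_j}(z-\mu_j)\bigr)^{2^{s_j}}.$$
*Then $\|f(A)-e^A\|\le uK(A)$. For every $A$, the partition and the shifts can be chosen so that $\tau_j\le20n^2$ for all $j$.*

*Proof.* The $k$ neighborhoods are disjoint compact sets, so $f$ is analytic on $\Omega$. Lemma 4.1, applied to $z-\mu_j$ with $C=800n^3\tau_j$, gives $\varepsilon\le u/(400n^3)$. The error bound follows from Theorem 1.2. For the last assertion, join two eigenvalues when their distance is at most $20n$, let the $\Lambda_j$ be the components of the resulting graph, and take $\mu_j\in\Lambda_j$. Then $\tau_j\le10n+20n(n-1)$. ∎

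Suppose that $A$ is in block triangular form and that its $j$th diagonal block has spectrum $\Lambda_j$. The diagonal blocks of $f(A)$ are then separate scaling and squaring approximations. The remaining blocks solve the Sylvester equations of the block Parlett recurrence [7]. These equations can be arbitrarily ill conditioned despite the separation of the eigenvalues. Corollary 4.4 shows that the truncation errors they propagate still total at most $uK(A)$. With the partition constructed in the proof, $(2+\frac5{2m})\log_2n+O(1)$ squarings per block suffice, where the constant depends only on $m$ and $u$.

### 4.2. Existing results

The rules in [2, 3, 5, 11] bound a backward error, using norms of matrices, of their powers, or of terms of the error series. This is a stronger type of guarantee than ours. Section 5 shows that it cannot be obtained from the spectrum and the dimension.

The closest precedent known to us is due to Shao, Gao, and Xue [16]. For essentially nonnegative matrices, they bound the componentwise relative truncation error of a scaled and squared Taylor approximant in terms of the dimension and the spectral radius of a shifted matrix. Nonnegativity excludes cancellation in that setting, whereas Theorem 1.2 makes no assumption on the matrix. Güttel and Nakatsukasa [10] use the conditioning of the exponential to justify fewer squarings. Their analysis is directed at normal and nearly normal matrices.

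The standard ways to transfer a scalar error bound to a nonnormal matrix use the eigenvector condition number, resolvent norms [18], the departure from normality [19], or the numerical range [6]. Each introduces a factor, or an approximation domain, that can be arbitrarily large for a fixed spectrum. We know of no earlier bound for general matrices in which the domain depends only on the spectrum and the dimension, and the factor is a polynomial in $n$ times the condition number.

Two tools in section 2 are classical. Lemma 2.2 is a variant of Spijker's lemma, and testing against a bounded analytic function in Theorem 2.3 is the duality underlying analytic capacity [1, 9]. The principle that a rational function can have a large logarithmic derivative only on a small set appears in the work of Macintyre and Fuchs [14] and of Anderson and Eiderman [4].

## 5. Examples and lower bounds

In this section we use the 1-norm, and $J$ is the $n\times n$ nilpotent Jordan block. For $\beta>0$ and $f(z)=\sum_kf_kz^k$,
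$$\|f(\beta J)\|_1=\sum_{k<n}|f_k|\beta^k,\qquad K(\beta J)\le e^\beta.\tag{5.1}$$
The inequality follows from the second formula for $L$ in Definition 1.1.

First, the radius $10n$ in Theorem 1.2 cannot be replaced by $an$ with a fixed $0<a<1$, even if $400n^3$ is replaced by another polynomial. Take $\beta=\lfloor(1+a)n/2\rfloor$, $k=n-1-\beta$, $A=\beta J$, and $f(z)=e^z\bigl(1+(z/(an))^k\bigr)$. The relative error of $f$ on $|z|\le an$ is at most one. The $(1,n)$ entry of $A^ke^A$ is $\beta^{k+\beta}/\beta!$, and $\beta!\le e\sqrt\beta\,(\beta/e)^\beta$. Therefore
$$\frac{\|f(A)-e^A\|_1}{K(A)}\ge\frac1{e\sqrt\beta}\Bigl(\frac\beta{an}\Bigr)^k,$$
which grows exponentially with $n$.

Second, $K(A)$ cannot be replaced by $\|e^A\|$. The matrix $A=\begin{bmatrix}0&\beta\\0&2\pi i\end{bmatrix}$ has $e^A=I$ for every $\beta$. For $f(z)=e^z(1+z)$ the number $\varepsilon$ does not depend on $\beta$, but $f(A)-e^A=A$ is unbounded.

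Third, Theorem 4.2 has no backward error counterpart. Let $n\ge2m+2$, $A=\beta J$, and $N=2^s$, and suppose that $X_s=e^{A+\Delta A}$. The matrix $X_s=I+\beta J+\cdots$ is nonderogatory. Each of its logarithms commutes with it, and is therefore a polynomial in $J$. A unipotent matrix has only one nilpotent logarithm, so $\Delta A=Ng(A/N)+2\pi ikI$ for some integer $k$. The $(1,2m+2)$ entry gives
$$\frac{\|\Delta A\|_1}{\|A\|_1}\ge|b_{m,0}|\,(\beta/N)^{2m}.$$
Every rule that guarantees a relative backward error of at most $u$ must thus take $s\ge\log_2\beta-O(1)$ on this family. The choice (4.1) is independent of $\beta$.

Finally, we show that (4.1) is close to the best possible rule based on the dimension and the spectral radius.

**Theorem 5.1.** *For each $m$ there is a constant $c_m>0$ with the following property. Let $n\ge4m+12$, $\rho\ge0$, and $u(\rho+n)\le c_m$. Suppose that, for every $A\in\mathbb C^{n\times n}$ with $\rho(A)\le\rho$, the matrix $X_s$ exists and satisfies $\|X_s-e^A\|_1\le u\|A\|_1K(A)$. Then*
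$$2^s>\frac{\rho+n}{30\,\theta_m}.$$

*Proof.* Let $\gamma=|b_{m,0}|$. Choose $x_0>0$ inside the disk of convergence of $g$ so that $\widetilde g(x)\le\frac32\gamma x^{2m+1}$ on $[0,x_0]$. Then
$$\tfrac12\gamma|z|^{2m+1}\le|g(z)|\le2\gamma|z|^{2m+1},\qquad|z|\le x_0.$$
Choose $c_m$ so small that the hypothesis implies
$$e(16u/\gamma)^{1/(2m)}\le x_0,\qquad32e^{2m+1}u(\rho+n)\le\tfrac12.$$
Put $N=2^s$, $\beta=N(16u/\gamma)^{1/(2m)}$, and
$$H(z)=r_m(z/N)^N-e^z=e^z\bigl(e^{Ng(z/N)}-1\bigr)=\sum_kH_kz^k.$$

Suppose that $\beta\le\max(\rho,n/4)$. For $|z|\le e\beta$ we have $|Ng(z/N)|\le32e^{2m+1}u\beta\le\frac12$, while $|Ng(\beta/N)|\ge8u\beta$. Since $|w|/2\le|e^w-1|\le2|w|$ for $|w|\le\frac12$, it follows that
$$|H(\beta)|\ge4u\beta e^\beta,\qquad\max_{|z|=e\beta}|H(z)|\le64e^{2m+1}u\beta e^{e\beta}.$$
If $\beta\le\rho$, the first inequality contradicts the hypothesis for $A=\beta I$, where $K(A)=e^\beta$. If $\beta\le n/4$, Cauchy's estimates and $n\ge4m+12$ give
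$$\sum_{k\ge n}|H_k|\beta^k\le128e^{2m+1}u\beta e^{e\beta-n}\le128e^{2m+1-n/2}\,u\beta e^\beta\le u\beta e^\beta.$$
By (5.1), $\|H(\beta J)\|_1\ge3u\beta e^\beta$, which contradicts the hypothesis for $A=\beta J$.

Hence $\beta>\max(\rho,n/4)\ge(\rho+n)/5$. Since $\theta_m\le(u/\gamma)^{1/(2m)}\le x_0$, we also have $u=\widetilde g(\theta_m)/\theta_m\le2\gamma\theta_m^{2m}$. Thus $\beta\le32^{1/(2m)}N\theta_m<6N\theta_m$, and the result follows. ∎

Under the assumptions of Theorems 4.2 and 5.1, the smallest $s$ satisfying (4.1) with $\tau=\rho+10n$ exceeds the optimum by at most $\frac3{2m}\log_2n$ plus an absolute constant.

## 6. Concluding remarks

We have shown that a relative approximation of $e^z$ within distance $10n$ of the spectrum gives an approximation of $e^A$, with the error magnified by at most $400n^3$ times the condition number. In exact arithmetic, and in this forward sense, nonnormality never forces more than $O(\log n)$ additional squarings. The same analysis covers the action $e^Ab$, the operator $\mathcal D_{\exp}(A,B,\cdot)$, and the independent scaling of well separated blocks.

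Three questions remain open. The first is the best power of $n$ in (1.2), which we have not tried to optimize. The second is whether $K_{\mathcal D}(A,B)\|E\|$ in Theorem 3.2 can be replaced by a condition number for the particular matrix $E$. The proof gives this when $E$ has rank one. The third concerns floating-point arithmetic. With the choice (4.1), $\|2^{-s}A\|$ may be large and the Padé denominator may be ill conditioned, so a practical algorithm based on these rules needs its own rounding error analysis.

## References

[1] L. V. Ahlfors, *Bounded analytic functions*, Duke Math. J., 14 (1947), pp. 1–11.

[2] A. H. Al-Mohy, *A new algorithm for computing the exponential of a block triangular matrix*, arXiv:2410.03575, 2024.

[3] A. H. Al-Mohy and N. J. Higham, *A new scaling and squaring algorithm for the matrix exponential*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 970–989.

[4] J. M. Anderson and V. Ya. Eiderman, *Cauchy transforms of point masses: The logarithmic derivative of polynomials*, Ann. of Math., 163 (2006), pp. 1057–1076.

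[5] M. Caliari and F. Zivcovich, *On-the-fly backward error estimate for matrix exponential approximation by Taylor algorithm*, J. Comput. Appl. Math., 346 (2019), pp. 532–548.

[6] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 649–655.

[7] P. I. Davies and N. J. Higham, *A Schur–Parlett algorithm for computing matrix functions*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 464–485.

[8] L. Dieci and A. Papini, *Padé approximation for the exponential of a block triangular matrix*, Linear Algebra Appl., 308 (2000), pp. 183–202.

[9] J. Garnett, *Analytic Capacity and Measure*, Lecture Notes in Math. 297, Springer, 1972.

[10] S. Güttel and Y. Nakatsukasa, *Scaled and squared subdiagonal Padé approximation for the matrix exponential*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 145–170.

[11] N. J. Higham, *The scaling and squaring method for the matrix exponential revisited*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 1179–1193.

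[12] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, 2008.

[13] C. S. Kenney and A. J. Laub, *A Schur–Fréchet algorithm for computing the logarithm and exponential of a matrix*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 640–663.

[14] A. J. Macintyre and W. H. J. Fuchs, *Inequalities for the logarithmic derivatives of a polynomial*, J. London Math. Soc., 15 (1940), pp. 162–168.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[16] M. Shao, W. Gao, and J. Xue, *Aggressively truncated Taylor series method for accurate computation of exponentials of essentially nonnegative matrices*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 317–338.

[17] M. N. Spijker, *On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem*, BIT, 31 (1991), pp. 551–555.

[18] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.

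[19] C. F. Van Loan, *The sensitivity of the matrix exponential*, SIAM J. Numer. Anal., 14 (1977), pp. 971–981.

[20] E. Wegert and L. N. Trefethen, *From the Buffon needle problem to the Kreiss matrix theorem*, Amer. Math. Monthly, 101 (1994), pp. 132–139.
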